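\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PD}{(\mathcal{P}_{\mathcal{D}})}
\newcommand{\PR}{(\mathcal{P}_{\mathcal{R}})}
\newcommand{\eps}{\varepsilon}
\newcommand{\ovv}{\overline v}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\title{A short proof that undesirable goods can be profitable in multidimensional screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lachapelle and Santambrogio proved that a monopolist with quadratic costs, facing buyers with linear utilities, gains from a costless characteristic that buyers dislike, provided aversion is suitably correlated with type. Their proof perturbs the solution of the Rochet--Chon\'e problem and relies on its regularity and on its exclusion region. We replace it by one explicit menu, whose profit is computed in a line. The argument is the same in every dimension and applies to every density of types with finite second moment. It also shows that, for suitable joint densities of type and aversion, the profit comes arbitrarily close to the first-best surplus.
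\end{abstract}

\noindent{\bf Keywords:} multidimensional screening, nonlinear pricing, undesirable goods, two-part tariffs, surplus extraction.

\section{Introduction}

In the theory of nonlinear pricing of Mussa \& Rosen \cite{MR}, Armstrong \cite{Arm} and Rochet \& Chon\'e \cite{RC}, a monopolist sells goods of quality $x$ to agents whose type $\theta$ is private. Suppose that he can also attach to each good, for free, an amount $y$ of something that all agents dislike, such as risk or discomfort. An agent with aversion parameter $\alpha\le0$ then values the good at $\theta\cdot x+\alpha y$. Can it pay to choose $y>0$?

Lachapelle \& Santambrogio \cite{LS} showed that it can. Their main result \cite[Proposition 4.1]{LS} concerns quadratic costs and a density $f$ of types whose optimal surplus function $\ovv$, in the problem without $y$, is $C^1$ and vanishes on an open set. It provides a joint density $h$ of $(\theta,\alpha)$, with marginal $f$, for which $\ovv$ is no longer optimal. The proof differentiates the profit along $\alpha$-dependent translations of $\ovv$. The derivative is reduced to boundary integrals on a rectangle placed across the edge of $\{\ovv=0\}$, and its sign is obtained from Gronwall's lemma. To verify the hypotheses when $d\ge2$, the authors invoke the regularity theorem of Carlier \& Lachand-Robert \cite{CLR} and the exclusion theorem of Armstrong \cite{Arm}. Dimension one has its own argument and hypotheses \cite[Proposition 3.2]{LS}.

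We know of no other proof of this result, but the economic mechanism is familiar: see Salop \cite{Sal} on search costs, Deneckere \& McAfee \cite{DM} on damaged goods, and Liu, Shan \& Wang \cite{LSW} on waiting times. The closest later work is that of Yang \cite{Yang}, where $x$ is scalar. He gives conditions under which wasteful instruments are useless. He also proves a partial converse with a two-option menu, in which the distribution is given and the utility functions are chosen. Almost complete extraction of the surplus is known in other models, through lotteries when risk aversion becomes extreme (Chawla et al.\ \cite{CGMP}) and through delayed delivery to an impatient buyer (T\'obi\'as \cite{Tob}).

\medskip
Our proof compares both problems with the first-best surplus $S$. Without $y$, the profit is strictly less than $S$. With $y$, we use the surplus function
\[
w(\theta,\alpha)=\Big(\tfrac12|\theta|^2-\eps\log\big(1+|\alpha|/\delta\big)\Big)_+ .
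\]
Each buyer then receives her efficient quality and loses at most $\eps$ because of $y$. For a bounded set of types, it is enough to place the agents in the strip $\{0<w<\eps\}$ to obtain a profit of at least $S-2\eps$. No variation is computed, and nothing is needed about the regularity or the shape of $\ovv$.

Some ingredients are borrowed. Making high types more averse is the pattern of \cite{LS} and of the discrete examples before it (see \cite{BD}). Selling at cost against an entry fee is the two-part tariff of Oi \cite{Oi}. The logarithm makes aversion vary very fast with the type, so that separating the types wastes little. In signaling games, the dependence of waste on such elasticities is studied by Frankel \& Kartik \cite{FK}.

\medskip
Section \ref{pb} states the two problems and bounds the classical profit. Section \ref{oneD} treats the explicit one-dimensional example of \cite{LS} and is not used afterwards. Section \ref{multi} proves the main theorem, using only Proposition \ref{gap}. Section \ref{concl} comments on the result.

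\section{The classical problem and its extension}\label{pb}

\head{Setting.}
Let $d\ge1$, let $\Omega\subset\R^d_+$ be a nonempty open convex subset of $\R^d$, and let $f$ be a probability density on $\Omega$ with finite second moment. The last condition is automatic for bounded $\Omega$, which is the standing assumption of \cite{LS}. Producing $x\in\R^d_+$ costs $C(x)=\frac12|x|^2$. The largest surplus that type $\theta$ can generate, and its mean, are
\[
\varphi(\theta)=\max_{x\in\R^d_+}\big(\theta\cdot x-C(x)\big)=\tfrac12|\theta|^2,
\qquad S=\int_\Omega\varphi f\,d\theta<\infty .
\]
Since $\Omega$ is open and contained in $\R^d_+$, we have $0\notin\Omega$. Hence $\varphi>0$ on $\Omega$.

\head{Variational formulation.}
As in \cite{RC,LS}, a menu is described by the utility $v(\theta)$ that it leaves to type $\theta$. This type buys $\nabla v$ at the price $\theta\cdot\nabla v-v$. Let $\K_D$ be the set of convex functions $v:\Omega\to\R_+$ that are nondecreasing in each variable. The classical problem is
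\[
\PD\qquad \sup_{v\in\K_D}J_D(v),\qquad
J_D(v)=\int_\Omega\big(\theta\cdot\nabla v-v-C(\nabla v)\big)f\,d\theta .
\]

\head{Adding the undesirable quality.}
Fix $\kappa>0$ and put $A=[-\kappa,0]$. Let $h$ be a density on $\Omega\times A$ with $\theta$-marginal $f$. Let $\K_R$ be the set of convex functions $w:\Omega\times A\to\R_+$ that are nondecreasing in each variable. The agent $(\theta,\alpha)$ buys $(x,y)=(\nabla_\theta w,\partial_\alpha w)$, and the seller earns from her
\[
\pi_w=\theta\cdot\nabla_\theta w+\alpha\,\partial_\alpha w-w-C(\nabla_\theta w).
\]
The extended problem is
\[
\PR\qquad \sup_{w\in\K_R}J_R(w),\qquad
J_R(w)=\int_{\Omega\times A}\pi_w\,h\,d\theta\,d\alpha .
\]
Convex functions are differentiable almost everywhere, and in both problems the profit per agent is at most $\varphi$. So $J_D$ and $J_R$ are well defined, with values in $[-\infty,S]$. Any $v\in\K_D$ can be viewed as an element of $\K_R$, and then $J_R(v)=J_D(v)$.

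\medskip
A classical menu never captures the whole surplus.

\begin{prop}\label{gap}
For every $v\in\K_D$ we have $J_D(v)<S$.
\end{prop}

\begin{proof}
Completing the square gives
\begin{equation}\label{loss}
S-J_D(v)=\int_\Omega\Big(v+\tfrac12|\nabla v-\theta|^2\Big)f\,d\theta .
\end{equation}
The bracket is positive wherever $v$ is differentiable. Indeed, if $v(\theta)=0$, then $\theta$ minimizes $v$, so $\nabla v(\theta)=0\ne\theta$.
\end{proof}

The next statement is a version of \cite[Proposition 2.1]{LS}. Its only purpose is to show that a higher profit requires actual sales of undesirable goods.

\begin{prop}\label{noy}
If $w\in\K_R$ and $\partial_\alpha w=0$ $h$-almost everywhere, then $J_R(w)\le\sup\PD$.
\end{prop}

\begin{proof}
Let $v=w(\cdot,-\kappa)=\min_{\alpha\in A}w(\cdot,\alpha)$, which belongs to $\K_D$. For $h$-almost every $(\theta,\alpha)$, both functions are differentiable and $\partial_\alpha w=0$. At such a point, convexity in $\alpha$ gives $w(\theta,\alpha)=v(\theta)$. The nonnegative function $w(\cdot,\alpha)-v$ is then minimal at $\theta$, so $\nabla_\theta w=\nabla v$. Hence $J_R(w)=J_D(v)$.
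\end{proof}

\section{When an undesirable good pays: a 1D example}\label{oneD}

In the explicit example of \cite[Proposition 3.2]{LS}, it is enough to add one contract to the classical menu.

\begin{prop}
Let $\Omega=(1,2)$, $f=1$, $\kappa=1$ and $0<a<1$. Given $\theta$, let $\alpha$ be uniform on $[-a,0]$ if $\theta<\frac32$, and uniform on $[-1,-a]$ otherwise. Then $\sup\PR\ge\sup\PD+\frac7{960}$.
\end{prop}

\begin{proof}
Integration by parts gives
\[
J_D(v)=-v(1^+)+\int_1^2\Big(2(\theta-1)v'-\tfrac12(v')^2\Big)d\theta ,
\]
so $\ovv=(\theta-1)^2$ solves $\PD$. Offer in addition the good $(x,y)=(1,\frac1{16a})$ at the price $\frac{19}{16}$. With $u=\frac32-\theta$, the new surplus function is
\[
w=\max\Big(\ovv,\ \theta+\frac{\alpha}{16a}-\frac{19}{16}\Big)
=\ovv+\frac1{16}\Big(1-16u^2+\frac\alpha a\Big)_+ .
\]
Only types with $0<u<\frac14$ switch to the new good, and they do so in proportion $1-16u^2$. The profit on such an agent changes from $\frac34-u-u^2$ to $\frac{11}{16}$. Therefore
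\[
J_R(w)-J_D(\ovv)=\int_0^{1/4}(1-16u^2)\Big(u+u^2-\frac1{16}\Big)du=\frac7{960}.\qedhere
\]
\end{proof}

\section{The case of arbitrary dimension and density}\label{multi}

We return to the setting of Section \ref{pb}, with quadratic cost.

\begin{thm}\label{main}
Let $d\ge1$ and $\kappa>0$, and let $f$ be a probability density with finite second moment on an open convex set $\Omega\subset\R^d_+$. For every $p<S$ there exist a density $h$ on $\Omega\times A$ with $\theta$-marginal $f$, and a function $w\in\K_R$, such that $J_R(w)>p$.

In particular, if $\ovv$ solves $\PD$, there is such a density $h$ for which
\[
\sup\PR>\sup\PD ,
\]
so that $(\theta,\alpha)\mapsto\ovv(\theta)$ does not solve $\PR$.
\end{thm}

The second assertion contains \cite[Proposition 4.1]{LS}, without the hypotheses that $\ovv$ be $C^1$ and vanish on an open set. For $d=1$ it gives the strict improvement of \cite[Proposition 3.2]{LS}, with a different competitor and without the hypotheses made there on $\ovv$. Combined with Proposition \ref{noy}, it gives the conclusion of \cite[Corollaries 3.3 and 4.2]{LS}.

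\begin{coro}\label{sold}
For the density $h$ of the second assertion, every solution of $\PR$ sells goods with $y>0$ to a positive mass of agents.
\end{coro}

\begin{proof}[Proof of Theorem \ref{main}]
By monotone convergence, there are $M,\eps>0$ such that $m=\min(\varphi,M)$ satisfies $\int_\Omega mf\,d\theta-2\eps>p$. (For bounded $\Omega$, simply take $M=\sup\varphi$, so that $m=\varphi$.)

\head{The menu.}
Put
\[
g(\alpha)=\eps\log(1-\alpha/\delta),\qquad
w(\theta,\alpha)=\big(\varphi(\theta)-g(\alpha)\big)_+ ,
\]
where $\delta=\kappa/(e^{M/\eps}-1)$. The function $g$ is concave on $A$ and decreases strictly from $g(-\kappa)=M$ to $g(0)=0$. Hence $w\in\K_R$. Wherever $g(\alpha)<\varphi(\theta)$, we have $\nabla_\theta w=\theta$ and $\partial_\alpha w=-g'(\alpha)$, so
\begin{equation}\label{fee}
\pi_w=g(\alpha)-\alpha g'(\alpha)=g(\alpha)-\frac{\eps|\alpha|}{\delta+|\alpha|}\ge g(\alpha)-\eps .
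\end{equation}

\head{The density.}
Since $0<m(\theta)\le M$, the set
\[
I_\theta=\{\alpha\in A:\ m(\theta)-\eps<g(\alpha)<m(\theta)\}
\]
is an interval whose length $|I_\theta|$ is positive and continuous in $\theta$. Thus
\[
h(\theta,\alpha)=f(\theta)\,\frac{\mathbf 1_{I_\theta}(\alpha)}{|I_\theta|}
\]
is a density with $\theta$-marginal $f$. For $\alpha\in I_\theta$, formula \eqref{fee} applies and gives $\pi_w\ge m(\theta)-2\eps$. Therefore
\[
J_R(w)\ge\int_\Omega mf\,d\theta-2\eps>p .
\]
For the second assertion, take $p=J_D(\ovv)$, which is less than $S$ by Proposition \ref{gap}.
\end{proof}

The function $w$ describes a family of two-part tariffs. An agent who enters picks $\beta\in A$, accepts $y=-g'(\beta)$, pays the fee $g(\beta)-\beta g'(\beta)$, and buys any $x$ at cost. By concavity of $g$, her best choice is $\beta=\alpha$. More averse agents pay higher fees to avoid $y$, and $h$ matches these fees with what the agents are willing to pay.

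\begin{rem}[Stability]
Concavity and $g(0)=0$ give $g-\alpha g'\ge0$, so $0\le\pi_w\le M$ almost everywhere on $\Omega\times A$. The inequality $J_R(w)>p$ therefore persists for all densities close enough to $h$ in $L^1$. In particular, $h$ may be replaced by $(1-\eta)h+\eta f/\kappa$ with $\eta>0$ small, which is positive wherever $f$ is.
\end{rem}

\begin{rem}[Existence of $\ovv$ is not needed]\label{noex}
We always have $\sup\PD<S$. The strict inequality of Theorem \ref{main} and Corollary \ref{sold} thus hold whether or not $\PD$ has a solution. Indeed, suppose that $J_D(v_n)\to S$. By \eqref{loss}, along a subsequence, $v_n(\theta)\to0$ and $\nabla v_n(\theta)\to\theta$ for all $\theta$ in a set $E$ of positive Lebesgue measure. Passing to the limit in
\[
v_n(\theta')\ge v_n(\theta)+\nabla v_n(\theta)\cdot(\theta'-\theta)
\]
gives $\theta\cdot(\theta'-\theta)\le0$ for all $\theta,\theta'\in E$. So $E$ lies on one side of a hyperplane through $\theta$, which is impossible if $\theta$ is a density point of $E$.
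\end{rem}

\begin{rem}[Other costs]
Let $C:\R^d_+\to\R_+$ be convex with $C(0)=0$. Assume that the maximum defining $\varphi$ is attained for each $\theta\in\Omega$, and that $0<S<\infty$. Then Theorem \ref{main} remains true.

The function $\varphi$ is convex and nondecreasing, and $\theta\cdot\nabla\varphi-C(\nabla\varphi)=\varphi$ almost everywhere, which is all that \eqref{fee} requires. For types with $\varphi(\theta)=0$ take $I_\theta=A$; they yield the profit $0=m(\theta)$. Proposition \ref{gap} also holds. The classical profit per agent is at most $\varphi-v$, and it is zero where $v=0$, so it is less than $\varphi$ almost everywhere on $\{\varphi>0\}$.
\end{rem}

\section{Summary and comments}\label{concl}

Consider the quadratic model with any density $f$ of finite second moment, in any dimension, and any interval $[-\kappa,0]$ of aversions. Theorem \ref{main} and Remark \ref{noex} give
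\[
\sup\PD<S=\sup_h\ \sup\PR ,
\]
where $h$ ranges over the densities with $\theta$-marginal $f$. The theorem of Lachapelle and Santambrogio therefore depends neither on the exclusion of some consumers nor on the smoothness of the classical solution.

Like theirs, our statement asserts the existence of a favorable joint density. It does not characterize the densities for which undesirable goods pay. The densities we use to approach $S$ spread the aversions over many orders of magnitude, and the least averse buyers receive very large values of $y$. The model allows this because $y$ is costless and has no upper bound.

\begin{thebibliography}{99}

\bibitem{Arm} M. Armstrong, Multiproduct nonlinear pricing, \emph{Econometrica} 64 (1996), 51--75.

\bibitem{BD} P. Bolton and M. Dewatripont, \emph{Contract Theory}, MIT Press, 2005.

\bibitem{CLR} G. Carlier and T. Lachand-Robert, Regularity of solutions for some variational problems subject to a convexity constraint, \emph{Comm. Pure Appl. Math.} 54 (2001), 583--594.

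\bibitem{CGMP} S. Chawla, K. Goldner, J. B. Miller and E. Pountourakis, Revenue maximization with an uncertainty-averse buyer, arXiv:1703.08607.

\bibitem{DM} R. Deneckere and R. P. McAfee, Damaged goods, \emph{J. Econ. Manag. Strategy} 5 (1996), 149--174.

\bibitem{FK} A. Frankel and N. Kartik, How wasteful is signaling?, arXiv:2601.14454.

\bibitem{LS} A. Lachapelle and F. Santambrogio, On the strategic use of risk and undesirable goods in multidimensional screening, \emph{J. Math. Econom.} 47 (2011). Statements are numbered as in arXiv:1006.0310.

\bibitem{LSW} Z. Liu, L. Shan and Z. Wang, Optimal pricing schemes for identical items with time-sensitive buyers, \emph{Proc. AAAI Conference on Artificial Intelligence}, 2023.

\bibitem{MR} M. Mussa and S. Rosen, Monopoly and product quality, \emph{J. Econom. Theory} 18 (1978), 301--317.

\bibitem{Oi} W. Y. Oi, A Disneyland dilemma: two-part tariffs for a Mickey Mouse monopoly, \emph{Quart. J. Econom.} 85 (1971), 77--96.

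\bibitem{RC} J.-C. Rochet and P. Chon\'e, Ironing, sweeping, and multidimensional screening, \emph{Econometrica} 66 (1998), 783--826.

\bibitem{Sal} S. Salop, The noisy monopolist: imperfect information, price dispersion and price discrimination, \emph{Rev. Econom. Stud.} 44 (1977), 393--406.

\bibitem{Tob} \'A. T\'obi\'as, Non-linear pricing and optimal shipping policies, working paper, Syracuse University, 2016.

\bibitem{Yang} F. Yang, Costly multidimensional screening, \emph{Rev. Econom. Stud.} 93 (2026), 3427--3461. The partial converse is Proposition 1 of arXiv:2109.00487 (version of August 2022).

\end{thebibliography}

\end{document}
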